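# Stability Limits of Over-Provisioned Networks of Interleaved Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interleaved regulators, the mechanism behind IEEE TSN Asynchronous Traffic Shaping, add nothing to the worst-case delay of a FIFO system. Thomas and Le Boudec showed that this guarantee is fragile: behind a system that reorders packets, a regulator configured with the exact flow contracts can cause unbounded delay. The natural remedy is to configure larger rates and bursts than the contracts require. We study how much margin a network needs when each flow keeps the same configuration at every hop and the other network elements are arbitrary bounded-delay systems. We prove a delay bound that holds under reordering and reduces to shaping-for-free without it. We then find the exact load up to which all networks with a given hop count are stable, when multicast flows and arbitrary source bursts are allowed. For identical flows whose bursts fit in the regulators' buckets, we find the exact rate margin above which slight reordering causes only a slight delay. Last, we prove that no margin suffices for all path lengths. Whatever the configured rate and burst, some unicast network with at most five flows per regulator has unbounded delays under arbitrarily small reordering. The same holds without reordering if clocks have arbitrarily small errors.

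## I. Introduction

Time-sensitive networks must guarantee bounded latencies. This is difficult when flows share queues, because the delay at one hop makes flows burstier and so increases the delay at the next. Asynchronous Traffic Shaping (ATS) [2] breaks this feedback with the interleaved regulator (IR), a single first-in, first-out (FIFO) queue that restores a leaky-bucket constraint for each flow. After a FIFO system, the IR does not increase the worst-case delay. This *shaping-for-free* property yields latency bounds in any topology [3], [4], [12].

Shaping-for-free needs exact FIFO order and ideal clocks. Thomas and Le Boudec [1] searched for a model of the IR that would give end-to-end bounds beyond these conditions. They proved that no service curve explains shaping-for-free, and that arbitrarily small reordering can make a single IR unstable.

Their unstable IR has no margin: it enforces exactly the contracts of the sources. In practice, ATS is often configured more generously [7]. It is therefore tempting to regard the instability as a boundary effect that a safety factor removes.

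In this paper, we determine what such a factor achieves in a network where each flow has the same regulator parameters at every hop. We measure reordering by a time window $J$. The *load* of an IR is the sum, over its flows, of contract rate divided by configured rate. Our contributions are:

- Under a load condition, we bound the delay of an IR placed after a non-FIFO system. The penalty is proportional to $\theta=rJ/(b+rJ)$, where $r$ and $b$ are the configured rate and burst. The bound propagates through cyclic networks (Theorem 2 and Proposition 1).
- For $J>0$, all networks with at most $H$ hops and load at most $u$ are stable if and only if $u\le\min\{1,\,1/((H-1)\theta)\}$. This statement allows multicast flows and arbitrary source bursts. For unicast flows, no topology-independent bound exists above the same threshold (Theorem 3).
- For identical flows with source burst at most $b$, we find the rate margin at which shaping-for-free becomes robust to slight reordering. Below it, any $J>0$ can cause instability (Theorem 4).
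- For every $r$, $b$ and $J>0$, we build an unstable unicast network with at most five flows per IR and sources that send no bursts. Arbitrarily small clock errors can replace the reordering. Hence no common safety factor protects ATS networks of all sizes (Theorem 5).

Section II gives the background, Section III the related work, and Section IV the model. Section V derives the latency bounds. Section VI finds the margins for a given hop count, and Section VII shows that no margin works for all hop counts. Section VIII concludes.

## II. Background

### A. Leaky-Bucket Constraints

A flow whose packets have sizes $\ell_1,\ell_2,\dots$ and times $t_1\le t_2\le\dots$ is *$\gamma_{r,b}$-constrained* if
$$\ell_i+\dots+\ell_j\le b+r(t_j-t_i)\qquad\text{for all } i\le j .$$
If each packet is then delayed by at most $d$ and the flow stays in order, it is $\gamma_{r,b+rd}$-constrained [14].

### B. The Interleaved Regulator and Shaping-for-Free

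An IR has a shaping curve $\gamma_{r_f,b_f}$ for each flow $f$, with $b_f$ at least the packet sizes of $f$. Number the packets in queue order. Let $B_j$ be the arrival time of packet $j$, let $F_j$ be its flow, and let $L_f[i,j]$ be the total size of the packets of $f$ with indices in $[i,j]$. The departure times are [4]
$$E_j=\max\Big\{B_j,\;E_{j-1},\;\max_{i<j,\ F_i=F_j}\Big(E_i+\frac{L_{F_j}[i,j]-b_{F_j}}{r_{F_j}}\Big)\Big\},\tag{1}$$
with $E_0=-\infty$.

Call a departure schedule *feasible* if it is nondecreasing, releases no packet before its arrival, and respects all shaping curves. By induction on $j$, (1) is the earliest feasible schedule.

**Theorem 1** (Shaping-for-free [4]). *Suppose that each flow $f$ is $\gamma_{r_f,b_f}$-constrained at the input of a lossless FIFO system with delay at most $D$. Then the delay through this system followed by the IR is at most $D$.*

With a separate regulator for each flow, the system only needs to be FIFO-per-flow.

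## III. Related Work on the Stability of Regulated Networks

A single IR without margin can be unstable with nonideal clocks [5], after packet elimination [6], and after a non-FIFO system [1]. The *Spring* adversary of [1] reorders packets so that the shaping times of different flows add up. Our constructions use this mechanism inside each regulator. What they add is a way to transfer its effect to other flows and to amplify it around a network.

Two lines of work give positive results. The rate-and-burst cascade [5] enlarges the shaping curves at every hop, so a flow's parameters depend on its position along the path. The same paper gives a method with hop-independent parameters, ADAM, but only for per-flow regulators. Lübeck et al. [7] enlarge the parameters after a merge point and evaluate the result by simulation.

The second line treats the IR as a stand-alone element. Jiang [8, Thm. 2] considers interleaved length-rate-quotient shapers with $\gamma_{\rho_f,\sigma_f}$-constrained inputs. He proves that the delay is below $\sum_f\sigma_f/r_f$ when $\sum_f\rho_f/r_f\le1$. This is the earlier bound closest to ours. It charges the full bursts however small the reordering is, and it corresponds to $\theta=1$ in Theorem 2.

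For FIFO networks without regulators, Charny and Le Boudec [9] obtained a delay bound at utilizations below $1/(H-1)$. Above this value, recursive constructions rule out topology-independent bounds [9], [10]. Theorem 3 adapts their fixed-point argument and their idea of building each generation of bursts with the previous one. Andrews [11] showed that FIFO networks can be unstable at arbitrarily low load. Regulators are meant to exclude this behavior, and Theorem 5 shows that they can cause it.

To our knowledge, neither the stability threshold of networks of over-provisioned IRs nor the existence of a universally safe margin was known.

## IV. System Model and Notations

A *stage* is a system $S$ followed by an IR. Packet $j$, numbered in the queue order of the IR, enters $S$ at time $A_j$, reaches the IR at $B_j$, and leaves the stage at $E_j$. As in [1], $S$ is a black box. It is lossless and FIFO-per-flow, and
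$$0\le B_j-A_j\le D,\qquad A_i\le A_j+J\quad\text{for all } i<j.\tag{2}$$

The *reordering window* $J\in[0,D]$ limits overtaking to packets that entered at most $J$ apart. The case $J=0$ is FIFO. A system whose delays are at most $J$ always satisfies (2). Unlike the per-flow metrics of [13], $J$ is measured across flows and at the input. Simultaneous packets may be queued in any order that respects these rules.

A *network* has finitely many stages and flows and is initially empty. A flow follows a path of stages (unicast) or a tree of stages (multicast), and it visits no stage twice. Cyclic dependencies are allowed. The *hop count* is the largest number of stages between a source and one of its destinations.

Flow $f$ has a *contract* $\gamma_{\rho_f,\sigma_f}$ and a shaping curve $\gamma_{r_f,b_f}$, with $0<\rho_f\le r_f$. The shaping curve is the same at every hop. The source respects both curves; if $\sigma_f\le b_f$, the contract implies the shaping curve. It sends finitely many packets in any bounded time, of any sizes that these curves allow. Clocks are ideal, except in item 2/ of Theorem 5.

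A trajectory is *acceptable* if it obeys all these rules. A network is *stable* if its delays are bounded over all acceptable trajectories.

**Table I. Notations**

| Symbol | Meaning |
|---|---|
| $\mathcal F_v$ | flows that cross stage $v$ |
| $w\prec_f v$ | stage $w$ is upstream of $v$ on the route of $f$ |
| $H$ | bound on the hop count |
| $u=\max_v\sum_{f\in\mathcal F_v}\rho_f/r_f$ | load of the network |
| $\Sigma=\max_v\sum_{f\in\mathcal F_v}\sigma_f/r_f$ | largest normalized sum of bursts |
| $x^+$ | $\max(x,0)$ |

The main text explains the idea of each result. Complete proofs are in Appendix B.

## V. Latency Bounds without the FIFO Assumption

### A. One Stage

We describe each flow by two leaky buckets. The first limits what it sends in a short time, and the second limits its long-term rate.

**Theorem 2** (Delay bound under reordering). *Suppose that each flow $f$ enters a stage constrained by both $\gamma_{p_f,a_f}$ and $\gamma_{\rho_f,\sigma_f}$. Let $\theta\in[0,1]$ satisfy*
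$$(1-\theta)(a_f+p_fJ)\le b_f\ \text{ for all } f,\qquad \theta\sum_f\frac{\rho_f}{r_f}+(1-\theta)\max_f\frac{p_f}{r_f}\le1.\tag{3}$$
*Then the delay through the stage is at most*
$$D+\theta\sum_f\frac{\sigma_f+\rho_fJ}{r_f}.\tag{4}$$

*Intuition.* By (1), a departure time is determined by a succession of intervals, each charged to one flow. Each interval comes with a free allowance $b_f$. This allowance covers all but a fraction $\theta$ of what the flow can bring at once, so only this fraction of the bursts turns into delay.

In a network, each flow enters each stage $\gamma_{r_f,b_f}$-constrained. We can thus take $(p_f,a_f)=(r_f,b_f)$ and
$$\theta=\max_f\frac{r_fJ}{b_f+r_fJ}.\tag{5}$$
For $J=0$, condition (3) always holds and we recover Theorem 1. For $J>0$, it says that the load is at most $1$. With a common shaping curve $\gamma_{r,b}$, the penalty in (4) is the time needed to serve the bursts at rate $r+b/J$.

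### B. A Network

**Proposition 1** (Propagation). *Give each stage $v$ a finite number $d_v$, and set $\sigma_{f,v}=\sigma_f+\rho_f\sum_{w\prec_fv}d_w$. Suppose that, for every $v$, Theorem 2 gives a bound of at most $d_v$ whenever each $f\in\mathcal F_v$ is constrained by $\gamma_{r_f,b_f}$ and $\gamma_{\rho_f,\sigma_{f,v}}$. Then, in every acceptable trajectory, the delay through each stage $v$ is at most $d_v$.*

With the choice (5) and $u\le1$, this is a system of linear inequalities. Any solution gives end-to-end bounds by summation along the routes.

## VI. The Margin Needed for a Given Hop Count

### A. The Exact Load Threshold

The linear system loses nothing in the worst case.

**Theorem 3** (Load threshold). *Let $\theta$ be given by (5), and let*
$$u^*=\min\Big\{1,\ \frac1{(H-1)\theta}\Big\},\qquad\text{with } 1/0=+\infty.$$

*1/ Every network with hop count at most $H$ and load $u\le u^*$ is stable. If also $(H-1)\theta u<1$, the delay through each stage is at most*
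$$\frac{D+\theta(\Sigma+uJ)}{1-(H-1)\theta u}.\tag{6}$$

*2/ Fix $H$, $J>0$, a common shaping curve $\gamma_{r,b}$, and $u_0>u^*$. There is an unstable network with hop count at most $H$ and load at most $u_0$. It may use multicast flows, packets of size $b$, and contract bursts larger than $b$.*

*3/ With the same contracts and the same bounds on hop count and load as in 2/, the delays of unicast feed-forward networks have no common upper bound.*

*Intuition.* Bursty flows use Spring to block an IR for a long time. Another flow waits behind them and accumulates a burst. After $H-1$ such waits, it blocks other IRs in turn. The bursts grow from one generation of flows to the next when $(H-1)\theta u>1$.

*Application.* Take $r=100$ Mb/s and $b=12\,000$ bits. If $J=1\,\mu$s, then $\theta=1/121$, and every load up to $1$ is safe on up to $122$ hops. If $J=1$ ms and $H=8$, the threshold is $0.16$.

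### B. The Exact Margin under Slight Reordering

Theorem 3 guards against all source bursts. When the bursts are known and $J$ is small, less margin can suffice.

**Theorem 4** (Robustness of shaping-for-free). *Consider the networks with hop count at most $H$, at most $n\ge2$ flows per stage, a common contract $\gamma_{\rho,\sigma}$, and a common shaping curve $\gamma_{r,b}$ with $b\ge\sigma$. Define*
$$\hat\sigma=\sigma+\rho(H-1)D,\qquad K^*=1+(n-1)\Big(1-\frac b{\hat\sigma}\Big)^+ .$$

*1/ If $r>K^*\rho$, there are $\kappa,J_0>0$ such that, for $J\le J_0$, the delay through every stage of every such network is at most $D+\kappa J$.*

*2/ If $\rho\le r<K^*\rho$, then for every $J\in(0,D]$ one of these networks is unstable. It can be chosen unicast and feed-forward.*

*Intuition.* The upstream delays give each flow a burst of up to $\hat\sigma$. Below $K^*\rho$, this lets the flows take turns at their configured rate, with no idle time between turns. Each change of turn can add a little delay, and the IR never gets to work it off.

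*Application.* Take $n=10$, $H=6$, $D=100\,\mu$s, $\sigma/\rho=1$ ms and $b=\sigma$. Under exact FIFO order, $r=\rho$ suffices. With any reordering at all, $r\ge4\rho$ is necessary.

## VII. No Margin Suffices for All Networks

The factor $K^*$ is always below $n$. This suggests that a rate margin of $n$, perhaps with a large burst margin, could protect all unicast networks with well-behaved sources. However, $J_0$ in Theorem 4 depends on $H$. For fixed $J>0$, the suggestion is false.

**Theorem 5** (Instability under any margin). *Fix a packet size $L$, rates $r\ge\rho>0$, a burst $b\ge L$, and numbers $J>0$ and $\delta\in(0,1)$. In each of the two settings below, there is a finite unicast network with an acceptable trajectory whose delays are unbounded. The network has at most five flows per stage, all packets have size $L$, all contracts are $\gamma_{\rho,L}$, and all shaping curves are $\gamma_{r,b}$.*

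*1/ Clocks are ideal, and every system $S$ is FIFO-per-flow with delay at most $J$.*

*2/ Every system $S$ is FIFO with delay at most $J$. Each IR applies (1) with a clock that reads $t-e(t)$ at true time $t$, where $0\le e\le J$ and $e$ is $\delta$-Lipschitz.*

The load is at most $5\rho/r$, so it can be arbitrarily small. The IRs alone cause the instability: without them, each hop would take at most $J$. In setting 1/, the same bound would hold with per-flow regulators.

*Intuition.* The five flows of a stage have three roles.

- The *carrier* sends a long train of packets at rate $r$. While the train lasts, the IR cannot work off the delay it has accumulated.
- Two *helpers* repeatedly add a bounded amount of delay by Spring. They can do so rarely enough to respect any contract. By the end of the train, the delay is proportional to its length.
- Two *twins* arrive behind the carrier with identical timing. Their packets pile up and leave at rate $r$.

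The carrier's train is stretched by some amount $d$, and the trains of both twins are compressed by about $d$. One stretch thus pays for two compressions. Half of the compressions repair stretched carriers. The other half turn fresh flows into new and longer carriers.

The theorem also rules out any cascade that stops growing. Suppose that hop $h$ uses $\gamma_{r_h,b_h}$, with $r_h\ge\rho$ and $b_h\ge L$, and that these values are constant for $h\ge h_0$. Prefix each route with $h_0$ single-flow stages that delay nothing. The rest of the network is then that of Theorem 5.

## VIII. Conclusion

Interleaved regulators admit end-to-end latency bounds outside the conditions of shaping-for-free, provided that they have enough margin. We found the exact load threshold for arbitrary bursts and multicast routes, and the exact rate margin for identical flows under slight reordering. No margin that ignores the path length is safe, even with five flows per regulator and nearly perfect order or clocks.

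Our lower bounds treat the other network elements as adversarial black boxes, and the networks of Theorem 5 are very large. They show which guarantees cannot be given, rather than how a typical deployment behaves. We have not determined the smallest load at which a single finite unicast network with $H$ hops can be unstable.

## Appendix A: Tools for the Proofs

In all constructions, the shaping curves equal $\gamma_{r,b}$. We call a packet sequence of one flow *conformant* if it is $\gamma_{r,b}$-constrained. A *private line* is a series of stages crossed by a single flow. Symbols introduced within a proof are local to it.

**Lemma 1.**

*(a) Concatenating conformant sequences with gaps of at least $b/r$ gives a conformant sequence.*

*(b) After being empty for a time $b/r$, an IR behaves as if it had no history.*

*(c) Let $(t_m)$ and $(t'_m)$ be conformant timings of the same packets, with $0\le t'_m-t_m\le h\eta$ and $\eta\le D$. A private line of $h$ stages can turn $(t_m)$ into $(t'_m)$, with delay at most $\eta$ in each system $S$.*

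*(d) Inserting one packet into the input of an IR delays no other packet by more than $2b/r$.*

*Proof.* (a) A window that meets $k$ of the sequences contains $k-1$ gaps. These gaps account for $k-1$ of the $k$ burst allowances.

(b) The schedule computed without the history is a lower bound, by (1). It is feasible by (a).

(c) Let the $k$-th system output packet $m$ at $t_m+\frac kh(t'_m-t_m)$. Conformance and order are linear constraints on the times, so this timing is conformant. Hence no IR delays a packet.

(d) Let $t$ be the later of the new packet's arrival and its predecessor's departure. In the old schedule, all packets behind it leave at or after $t$. Release the new packet at $t+b/r$, and postpone all packets behind it by $2b/r$. This schedule is feasible by (a). ∎

The next lemma is a version of Spring [1] for an IR with a rate margin.

**Lemma 2.** *Let $\rho\le r<n\rho$, $0<\epsilon\le J$, and $s=(b+r\epsilon)/(n\rho-r)$. A stage can have unbounded delay with $n$ flows that each enter it constrained by $\gamma_{r,b}$ and by $\gamma_{\rho,\,b+(r-\rho)(s+\epsilon)}$. The packets can be as small as desired.*

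*Proof.* For $g=0,1,\dots$, flow $g \bmod n$ sends block $g$. The block starts with packets of total size $b$ at time $gs$. It continues with packets of total size $r(s+\epsilon)$, where a packet of size $\ell$ enters $\ell/r$ after its predecessor. A block lasts $s+\epsilon\le ns$ and has size $b+r(s+\epsilon)=\rho ns$.

Consider a packet at time offset $\alpha$ in its block. The block has at least $r\alpha$ data before this packet, and at most $b+r\alpha$ up to and including it. Now take two packets of one flow, at offsets $\alpha$ and $\alpha'$, whose blocks start $kns$ apart. They span a time $t=kns+\alpha'-\alpha$ and at most $k\rho ns+b+r(\alpha'-\alpha)$ data. This is at most $b+rt$, and at most $b+\rho t+(r-\rho)(s+\epsilon)$.

Let $S$ hold the packets of block $g$ until $gs+\epsilon$, which is when block $g-1$ ends. The blocks are then queued one after the other. By (1), the last packet of a block leaves at least $s+\epsilon$ after its first. So the first packet of block $g$ waits at least $g\epsilon$ in the IR. ∎

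## Appendix B: Formal Proofs

### A. Proof of Theorem 2

Set $V_j=\inf_{i\ge j}A_i$. This sequence is nondecreasing. By (2), and because $B$ is nondecreasing,
$$A_j-J\le V_j\le A_j,\qquad B_j\le V_j+D.$$
With the times $V_j$, flow $f$ is therefore constrained by $\gamma_{p_f,a_f+p_fJ}$ and by $\gamma_{\rho_f,\sigma_f+\rho_fJ}$.

Fix $j$. Follow the maximizing terms of (1) backwards until a term $B_i$ is reached. This gives index intervals $[i_k,j_k]\subseteq[i,j]$ that overlap at most at their endpoints. Both endpoints of interval $k$ belong to one flow $f_k$. With $y_k=L_{f_k}[i_k,j_k]$,
$$E_j\le B_i+\sum_k\frac{y_k-b_{f_k}}{r_{f_k}}.\tag{7}$$
If two intervals share a packet of size $\ell$, they belong to the same flow $f$. Merging them increases the sum by $(b_f-\ell)/r_f\ge0$. We may thus assume that the intervals are disjoint.

Let $t_k=V_{j_k}-V_{i_k}$ and $t=V_j-V_i$, so that $\sum_kt_k\le t$. For $f=f_k$, the first arrival constraint and (3) give $(1-\theta)y_k\le b_f+(1-\theta)p_ft_k$. Equivalently,
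$$y_k-b_f\le\theta y_k+(1-\theta)p_ft_k.$$
By disjointness, the $y_k$ of flow $f$ sum to at most $\sigma_f+\rho_f(J+t)$. Hence the sum in (7) is at most
$$\theta\sum_f\frac{\sigma_f+\rho_fJ}{r_f}+\Big(\theta\sum_f\frac{\rho_f}{r_f}+(1-\theta)\max_f\frac{p_f}{r_f}\Big)t.$$
The coefficient of $t$ is at most $1$ by (3). Finally, $B_i+t\le V_j+D\le A_j+D$, which gives (4). ∎

### B. Proof of Proposition 1

We use a time-stopping argument [14]. If a packet enters stage $v$ at time $A$, call $A+d_v$ its deadline at $v$. Suppose that some deadline is missed. Finitely many packets enter the stages in any bounded time, so there is an earliest missed deadline $t^*$, say of packet $j$ at stage $v$.

Since $d_v\ge D$, packets $1,\dots,j$ of this stage all entered it by time $B_j\le t^*$. They had left their upstream stages by then. If one of them had missed an upstream deadline, that deadline would be strictly earlier than $t^*$, which is impossible.

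Among these packets, each flow $f$ is therefore $\gamma_{\rho_f,\sigma_{f,v}}$-constrained. It is also $\gamma_{r_f,b_f}$-constrained, because it comes from a source or an IR. By (1), $E_j$ depends only on packets $1,\dots,j$. Theorem 2, applied to them, gives $E_j\le t^*$. This is a contradiction. ∎

### C. Proof of Theorem 3

**Item 1/.** Condition (3) holds with $(p_f,a_f)=(r_f,b_f)$, because $u\le1$. By Proposition 1, it suffices to find a finite nonnegative vector $d\ge e+Md$, where
$$e_v=D+\theta\sum_{f\in\mathcal F_v}\frac{\sigma_f+\rho_fJ}{r_f},\qquad M_{vw}=\theta\sum_{f\in\mathcal F_v,\ w\prec_fv}\frac{\rho_f}{r_f}.$$
The row sums of $M$ are at most $(H-1)\theta u$. If this is below $1$, the constant vector (6) is a solution.

Suppose that $(H-1)\theta u=1$. If $M_{vw}>0$, some flow at $w$ has at most $H-2$ upstream stages, so row $w$ sums to less than $1$. Hence all row sums of $M^2$ are below $1$, and $d=\sum_{k\ge0}M^ke$ is a finite solution.

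**Items 2/ and 3/ when $u_0>1$.** Apply Lemma 2 with $n=2$ and $\rho=\min(u_0,2)\,r/2$. This gives an unstable unicast network with one stage.

**Item 2/ when $u_0\le1$.** Here $(H-1)\theta u_0>1$. Set $c=b/r+J$, so that $\theta=J/c$, and set $\mu=\lceil2c/J\rceil$. Since $(H-1)J>c/u_0$, we can choose an integer $k\ge\mu$ such that
$$(H-1)kJ-c>\frac{rc}{\rho},\qquad\text{where }\ \rho=\frac{u_0r}{k+\mu+1}.\tag{8}$$

*Trains.* A *block* is a packet of size $b$ followed by packets of total size $rJ$. An *$i$-train* consists of $i$ blocks. Number its packets from $0$, and let $y_m<irc$ be the total size of packets $1,\dots,m$.

A timing $(z_m)$ is *paced* if $z_m-y_m/r$ is nondecreasing. Paced timings are conformant, and the maximum of two paced timings is paced. The train is *tight at $T$* if $z_m=T+y_m/r$. Its block $g$ then occupies $[T+gc,\,T+gc+J]$, for $0\le g<i$.

*Blocking.* Suppose that $k'\ge k$ flows enter a stage, each with an $i$-train tight at $T$. Let $S$ hold block $g$ of every flow until $T+gc+J$, and queue these blocks one flow after another. We claim that the last packet leaves exactly at
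$$U=T+J+k'iJ.\tag{9}$$
By (1), each block takes at least $J$, so it leaves no earlier. Conversely, start block $g$ of flow $\phi\in\{0,\dots,k'-1\}$ at $T+J+(gk'+\phi)J$, and keep its internal spacing. This schedule is feasible because $k'J\ge c$, and it ends at $U$.

Now let one more flow bring a paced train with $z_0\ge T+ic$, and let $S$ not delay it. It is queued behind the others, and it leaves at the times
$$\max\{z_m,\ U+y_m/r\}.\tag{10}$$
Indeed, these times are feasible. They are also lower bounds by (1), because the first packet has size $b$ and cannot leave before $U$.

*An infinite network.* Define $T_0=0$, $T_{i+1}=T_i+J+kiJ$, and $U_i=T_{i+1}+\mu iJ$. For $i\ge1$,
$$T_i+ic\le T_{i+1},\qquad T_{i+1}+(i+1)c\le U_i\le T_{i+2}.\tag{11}$$

Let $i_0\ge H$ be large. Each generation $i\ge i_0$ has $k+\mu$ flows, and each of them sends one $i$-train. Each flow first crosses a series of $H-1$ stages that it *owns*, labelled $i-H+1,\dots,i-1$. It is then multicast, for one last hop, to the stages labelled $i$ in generations $i+1,\dots,i+H-1$. As an exception, only $k$ flows of generation $i$ go to the stages of generation $i+1$. The hop count is $H$. Each stage has at most $k+\mu+1$ flows, so the load is at most $u_0$.

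We show by induction that generation $i$ leaves its own stages tight at $T_i$. By (9) and the induction hypothesis, its stage labelled $j\ge i_0$ is blocked until $U_j$ if $j<i-1$, and until $T_i$ if $j=i-1$. Stages with a label below $i_0$ have no other traffic.

For $i<i_0+H-1$, let the source emit its train tight at $T_i$. By (10) and (11), it crosses its own stages without delay.

For larger $i$, put $j=i-H+1$ and $s_i=T_j+jc$. Let the source emit packet $m$ at $s_i+y_m/\rho$. By (11), the train reaches each of its stages late enough for (10) to apply. It thus leaves the last one at the times $\max\{s_i+y_m/\rho,\ T_i+y_m/r\}$. By (8), for $i_0$ large enough,
$$T_i-s_i\ge(i-H+1)\big((H-1)kJ-c\big)\ge irc/\rho.$$
So the train leaves tight at $T_i$. Its first packet has delay $T_i-s_i$, which tends to infinity.

*A finite network.* The flows and stages of generation $i$ are active only during $[T_{i-H+1},T_{i+2}]$. Identify generations modulo $H+2$. No flow then visits a stage twice. Successive uses of a flow or stage are at least $T_{i+3}-T_{i+2}$ apart, which exceeds $b/\rho$ for large $i_0$. By Lemma 1(a) and (b), the sources remain conformant and all times are unchanged.

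Each source sends at most one initial tight train. The rest of its traffic is $\gamma_{\rho,b}$-constrained, by Lemma 1(a) with $\rho$ in place of $r$. So it respects the contract $\gamma_{\rho,\sigma}$ with $\sigma=b+(i_0+H)rc$.

**Item 3/ when $u_0\le1$.** Take one flow of generation $i$ in the infinite network, with the stages it owns. Give each of these stages separate copies of its blocking flows, together with the stages those flows own. Repeat until the initial generations are reached. The resulting network is finite, unicast and feed-forward, and all packets keep their times. Its delay is at least $T_i-s_i$, and $i$ is arbitrary. ∎

### D. Proof of Theorem 4

Let $z_0=(\hat\sigma-b)^+$. Expanding the definition of $K^*$ gives
$$b(r-\rho)-z_0(n\rho-r)=(b+z_0)(r-K^*\rho).\tag{12}$$

**Item 1/.** By (12), there is $z>z_0$ such that $\Delta=b(r-\rho)-z(n\rho-r)>0$. Set
$$\kappa=n\Big(1+\frac zb\Big)\Big(1+\frac{n\rho z}\Delta\Big),\qquad\lambda=\frac{n\rho rJ}\Delta,\qquad\sigma'=\hat\sigma+\rho(H-1)\kappa J.$$
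Choose $J_0$ so that $\lambda\le1$ and $\sigma'+\rho J\le b+z$ for all $J\le J_0$.

We check Proposition 1 with $d_v=D+\kappa J$. The inputs to consider are constrained by $\gamma_{r,b}$ and $\gamma_{\rho,\sigma'}$. They are thus also constrained by $\gamma_{p,a}$, where
$$p=\lambda\rho+(1-\lambda)r,\qquad a=\lambda\sigma'+(1-\lambda)b.$$
With $x=\lambda z+rJ$, we have $a+pJ\le b+x$. So $\theta=x/(b+x)$ meets the first condition of (3).

For the second condition, it suffices that $xn\rho+bp\le r(b+x)$. This rearranges to $rJ(n\rho-r)\le\lambda\Delta$, which holds by the choice of $\lambda$. The penalty in (4) is at most $xn(b+z)/(br)=\kappa J$.

**Item 2/.** The assumptions imply $z_0>0$ and $r<n\rho$. By (12), $b(r-\rho)/(n\rho-r)<z_0$. For small enough $\epsilon$, the $n$ flows of Lemma 2 are therefore $\gamma_{\rho,\hat\sigma}$-constrained. Choose their packets of size at most $\sigma$. It remains to produce these flows from sources that respect the contract.

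Let $(A_m)$ be the times of one flow. Let $(A'_m)$ be the output of a regulator with curve $\gamma_{\rho,\sigma}$ fed with this flow alone. Apply Theorem 2 to this regulator, with no system in front of it, $(p,a)=(\rho,\hat\sigma)$, and $\theta=1-\sigma/\hat\sigma$. It gives
$$0\le A'_m-A_m\le(\hat\sigma-\sigma)/\rho=(H-1)D.$$
Let the source emit at the times $A'_m$. By Lemma 1(c), a private line of $H-1$ stages can turn them into $A_m+(H-1)D$. The $n$ lines feed one common stage, whose delay is unbounded by Lemma 2. ∎

### E. Proof of Theorem 5

Measure all times, including $J$, in units of $L/r$. Set $\tau=b/L-1$ and $K=\lceil r/\rho\rceil$. A timing is conformant if and only if $t_{m'}-t_m\ge(m'-m-\tau)^+$ for all $m<m'$. A source respects its contract if its packets are at least $K$ apart. Steps 1 to 5 prove item 1/.

**Step 1: The helpers.** Choose integers $\nu$, $N$ and $\Pi$, in this order, such that
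$$s:=\nu-\tau-J\ge\max\{\tau+1+J,\ J/\delta\},\qquad NJ\ge\tau+3,\qquad\Pi\ge ZK+J+(N+1)s,$$
where $Z=N(\nu+1)$.

An *episode* takes place in a window $[w,w+\Pi]$. It has $N$ blocks of $\nu+1$ packets. Block $g\in\{0,\dots,N-1\}$ belongs to helper $g\bmod2$. Its packet $m\in\{0,\dots,\nu\}$ reaches the IR at time $B$ and enters the stage at time $A$, where
$$B=w+ZK+J+gs+ms/\nu,\qquad A=B-J(1-m/\nu).\tag{13}$$
The blocks are queued in order.

Within a block, the entry times have spacing $1-\tau/\nu$, so they are conformant. Between blocks of one helper, in the same window or in non-overlapping windows, the gap is at least $s-J\ge\tau+1$. By Lemma 1(a), each helper enters the stage conformant.

The helper's source emits its packets of the episode at $w+K,w+2K,\dots$, hence by time $w+ZK$. A private line of $\lceil\Pi/J\rceil$ stages turns these times into the times $A$, by Lemma 1(c).

**Step 2: The carrier.** A carrier brings $Q$ packets at times $T,T+1,\dots,T+Q-1$, and $S$ does not delay them. The helpers perform episodes in the first $R$ of the windows $[T+k\Pi,\,T+(k+1)\Pi]$, $k\ge0$. Here $0\le R\le R_{\max}=\lfloor(Q-1)/\Pi\rfloor$. The carrier is queued first in case of a tie. All helper packets arrive before its last packet.

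By (1), the waiting time in the IR has three properties:

1. From a packet to a later one in the queue, it falls by at most the difference of their arrival times.
2. From a carrier packet to a later carrier packet, it falls by at most $\tau$.
3. From the first to the last packet of a block, it rises by at least $\nu-\tau-s=J$.

A carrier packet arrives at most one time unit before each episode's first packet. Another arrives at most one time unit after its last packet. From the former to any carrier packet after the episode, the waiting time thus rises by at least $NJ-2-\tau\ge1$.

Let $W(R)$ be the waiting time of the last carrier packet. Then $W(0)=0$ and $W(R)\ge R$. By Lemma 1(d), $W(R+1)\le W(R)+G$, where $G=2Z(\tau+1)$.

Given a target $d\in[0,R_{\max}]$, take the largest $R\le R_{\max}$ with $W(R)\le d$. Then
$$d-G<W(R)\le d.\tag{14}$$
By property 2, every carrier packet waits at most $d+\tau$.

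**Step 3: An infinite network.** Set
$$q=2\Pi,\qquad P=qK,\qquad i_0=\lceil\max\{2P,\tau+1\}\rceil,$$
$$C_1=4qP+q^2+1+\tau+G,\qquad C=\max\{C_1+\tau,\ 2(i_0+3P+q)\}.$$

Generation $i\ge i_0$ has two twin flows, numbered $e\in\{0,1\}$, and stages $v_{i,0},\dots,v_{i,2P-1}$. Each of these stages has its own two helpers, which end there. The route of twin $e$ is as follows.

- It crosses $v_{i,0},\dots,v_{i,P-1}$.
- Then, for $c=0,\dots,P-1$, it crosses $v_{i+q+(1-e)P,\;eP+c}$ as the carrier, followed by $v_{i,P+c}$.
- After each stage $v_{i,a}$ of its own generation, it crosses a private line of $\lceil C/J\rceil$ stages.

Every stage $v_{i,a}$ has at most one carrier, and exactly one if $i\ge i_0+P+q$. So it has at most five flows. Observe also that, just before $v_{i,a}$ with $a\ge P$, each twin is the carrier of a stage whose two indices sum to $i+a+q$.

Each twin sends $Q_i=2qi$ packets. For $0\le m<Q_i$ and $0\le a\le2P$, define
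$$x_{i,a}(m)=\max\{i^2+mK,\ (i+a)^2+m\}.$$
These timings have spacing at least $1$, so they are conformant. The source emits at the times $x_{i,0}(m)=i^2+mK$. For $a\ge P$, we have $(i+a)^2-i^2\ge KQ_i$, and hence $x_{i,a}(m)=(i+a)^2+m$.

We prescribe that both twins leave the private line after $v_{i,a}$ at the times $x_{i,a+1}$. In the stages $v_{i,a}$, the system $S$ delays only the helpers.

**Step 4: The prescribed times are acceptable.** Consider the twins of generation $i$ at the point of their routes where their timing is $x_{i,a}$, with $a<2P$.

*As carriers.* If $a\ge P$, each twin next acts as a carrier, with $T=(i+a)^2$ and $R_{\max}=4i-1$. Use Step 2 with the target $d=2(i+a)+1-\tau$. This target lies in $[0,R_{\max}]$ because $i\ge i_0$. Both twins use the same $R$, so they leave with the same timing $z$, and
$$x_{i,a}\le z\le x_{i,a+1}.\tag{15}$$
If $a<P$, set $z=x_{i,a}$, so that (15) again holds.

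Let $j=i+a+q$ be the index sum of the stage that the carrier visits. Its last packet arrives at $(i+a)^2+Q_i-1<j^2$. Moreover,
$$(j+1)^2-(i+a+1)^2-Q_i=2q(a+1)+q^2\le4qP+q^2.$$
By (14), the departure time $U$ of this packet therefore satisfies
$$(j+1)^2-C_1\le U\le(j+1)^2.\tag{16}$$
By (15) for their own generation, the twins of the visited stage arrive at or after $j^2$. They are queued behind the carrier and the helpers, and so do not affect the computation above.

*As twins.* Both twins now enter $v_{i,a}$ at the times $z$. Queue their packets alternately, and let $E(m)$ be the departure times of either twin.

By (16), applied to this stage, all earlier packets leave by $(i+a+1)^2$. Releasing both twins at the times $x_{i,a+1}$ is thus feasible. Hence $E\le x_{i,a+1}$.

If the stage has a carrier, then (1), (15) and (16) give
$$E(m)\ge i^2+mK,\qquad E(m)\ge U+m-\tau\ge(i+a+1)^2+m-C_1-\tau.$$
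If it has no carrier, its helpers stay silent and $i<i_0+P+q$. Then
$$x_{i,a+1}-E\le x_{i,a+1}-x_{i,a}\le2(i+a)+1\le C.$$
In both cases, $0\le x_{i,a+1}-E\le C$. By Lemma 1(c), the private line can turn $E$ into $x_{i,a+1}$, as prescribed.

The first packet of generation $i$ has end-to-end delay $(i+2P)^2-i^2\ge4Pi$. This is unbounded in $i$.

**Step 5: A finite network.** The lengths of the private lines do not depend on $i$. The twins, stages, helpers and private lines of generation $i$ are active only during $[(i-q)^2,\,(i+2P+q)^2]$.

Identify generations modulo $2P+2q+1$. This modulus exceeds $q+P$, so no flow visits a stage twice. Each stage still has at most five flows. Successive uses of a flow or stage are more than $2i\ge\max\{K,\tau+1\}$ apart. Hence the contracts still hold and, by Lemma 1(b), all times are unchanged. This proves item 1/.

**Step 6: Clocks instead of reordering.** The only reordering above comes from delaying the helpers from $A$ to $B$ in (13). Move this delay into one additional private stage at the end of each helper's line. Its system $S$ carries a single flow, so it is FIFO.

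Give the IR of this stage the clock error $e(t)$ defined as follows. It falls linearly from $J$ to $0$ while a block of the helper arrives, which takes time $s$. It rises linearly back to $J$ during the next $s$ time units, and it equals $J$ at all other times. This is well defined, because the helper's blocks arrive with gaps of at least $s$. The slopes are at most $J/s\le\delta$ in absolute value.

On this clock, the packets arrive at the times $B-e(B)=A$, which are conformant. The IR therefore releases them at once, at the true times $B$. Keep all other clocks ideal. In each stage $v_{i,a}$, the system $S$ now delays nothing and is FIFO, and the IR receives the same input as before. This proves item 2/. ∎
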